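# Asymptotically Optimal Confidence Intervals from Quantum Samples: Down to 2/π of the Cramér–Rao Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study confidence intervals (CIs) for a mean when the $N$ samples are copies of a quantum state and may be measured jointly. Coverage $1-\delta$ is required at every finite $N$. Width is assessed as $\delta\to0$ with $N/\log(1/\delta)\to\infty$. For classical samples the optimal width is $\sigma\sqrt{8\log(1/\delta)/N}$, where $\sigma^2$ is the Cramér–Rao variance. We show that the quantum Cramér–Rao variance does not play the same role. For every regular real-analytic parametric model of constant finite rank, we determine the constant $\sigma_*$ that replaces $\sigma$. It is the value of a one-dimensional obstacle problem, and a single policy attains it at every parameter. It always satisfies $\frac2\pi\sigma\le\sigma_*\le\sigma$. In one-parameter models, $\sigma_*<\sigma$ whenever the state does not commute with its derivative, and $\sigma_*=\frac2\pi\sigma$ for pure states. For single-parameter exponential families, and for the non-parametric family of densities on $[0,1]$, coherent quantum samples therefore shorten the optimal CI of the mean by exactly the factor $2/\pi$, although they leave the Cramér–Rao bound unchanged.

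## 1 INTRODUCTION AND MAIN CONTRIBUTION

How short can an interval be if it must contain an unknown mean with probability $1-\delta$? Deep, Bassamboo and Juneja (2025) gave a sharp answer for i.i.d. data by keeping the coverage requirement exact and letting $\delta\to0$. The optimal intervals come from the Kullback–Leibler (KL) divergence. In their *complete learning regime*, $N/\log(1/\delta)\to\infty$, the optimal width in an exponential family is

$$\sigma\sqrt{8\log(1/\delta)/N}, \tag{1}$$

where $\sigma^2$ is the Cramér–Rao variance.

In quantum estimation the statistician also chooses the measurement. The standard benchmark for error bars is (1), with $\sigma^2$ the quantum Cramér–Rao variance. The KL argument does not justify this benchmark. For pure states it gives no bound at all, because their relative entropy is infinite. *To our knowledge, the minimum width of a valid CI from quantum samples has not been determined, even for the phase of a qubit.*

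We determine it in the complete learning regime, for the analytic models of Definition 1. The answer is (1) with $\sigma$ replaced by a constant $\sigma_*$, defined in (4). For one-parameter models the picture is as follows.

1) **Commuting models:** if the state commutes with its derivative, then $\sigma_*=\sigma$.

2) **Non-commuting models:** otherwise $\sigma_*<\sigma$. Intervals with exact finite-sample coverage beat the Cramér–Rao width by a constant factor.

3) **Pure states:** here $\sigma_*=\frac2\pi\sigma$, the largest possible gain. A given width needs only $4/\pi^2\approx41\%$ of the copies that (1) suggests.

The gain is not superefficiency at an exceptional point, since one policy achieves it at all parameters.

### 1.1 Recipe for asymptotically optimal CI construction

The intuition is that coverage at small $\delta$ depends only on far tails, and in a quantum experiment tails can be cancelled by interference. A filter that almost always succeeds barely changes a wave packet's bulk. It can still suppress the tails, much as a window function suppresses side lobes.

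Our policy spends a vanishing fraction of the copies on a pilot estimate and proposes a short interval. One joint measurement of the remaining copies then certifies that interval. In the rare event that certification fails, the policy reports the wider pilot interval. Both the certifying measurement and the matching lower bound are built from operator-valued analytic functions on a strip.

Our contributions are the following.

- We prove the lower bound for all valid policies and all joint measurements, with no stability assumption (Theorem 1). Nuisance parameters are allowed.
- We construct a policy that attains it (Theorem 2), and we characterize when the Cramér–Rao width is optimal (Proposition 1).
- We obtain the factor $2/\pi$ for coherent samples from exponential and bounded non-parametric families (Theorem 3). If a finite-dimensional state is completely unrestricted, the gain disappears, even when $N/\log(1/\delta)$ has a finite positive limit (Theorem 4).

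## 2 LITERATURE REVIEW

For classical data, Shekhar and Ramdas (2023) gave distribution-dependent lower bounds on CI width, and Deep et al. (2025) made them asymptotically tight. Ming et al. (2026) proved that (1) is the optimal width for bounded means and that Gaffke's interval attains it.

The quantum Cramér–Rao bound is due to Helstrom (1976). Holevo (1982) introduced commutator conditions of the kind that appear in Proposition 1(c). Tsang, Albarelli and Datta (2020) formulated the bound through influence operators. The matrices $J(s)$ below belong to the theory of monotone metrics (Petz, 1996; Lesniewski and Ruskai, 1999).

The closest earlier work is Hayashi (2002), on large deviations of point estimators. There, Helstrom's information is the limit under a uniform consistency condition, while the larger Kubo–Mori information is reached by superefficient estimators. Our constant in general differs from both. Walter and Renes (2014) bounded the size of confidence regions through binary hypothesis testing. Meyer et al. (2023) studied estimation to a fixed tolerance. Remark 1 explains why fixed tolerances cannot reveal the factor $2/\pi$. Gendra et al. (2013) studied measurements that may abstain, and Imai and Hayashi (2009) used window functions to design probe states. Our states are given, and we have no access to a circuit that prepares them. The quadratic speed-up of Montanaro (2015) is therefore unavailable.

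Certifying an interval is a composite testing problem. Its quantum error exponent has a regularized expression (Berta, Brandão and Hirche, 2021) and can be smaller than every pairwise exponent (Mosonyi, Szilágyi and Weiner, 2022). We compute it to leading order for nearby hypotheses. Our use of the strip is inspired by Sutter, Berta and Tomamichel (2017). Our splitting of the identity into two operators echoes the variational formula of Kosaki (1986).

Section 3 gives the setup. Section 4 contains the lower bound, Section 5 the optimal policy, and Section 6 the results for coherent samples and non-parametric families. All proofs are in the Supplementary Material.

## 3 SETUP AND NOTATION

A *state* is a positive operator of trace one on a separable Hilbert space $\mathcal H$. An *effect* is an operator $0\le T\le1$. It describes an event that has probability $\operatorname{tr}\tau T$ in the state $\tau$. We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$ for the operator, trace and Hilbert–Schmidt norms. Throughout,

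$$L=\log(1/\delta),\qquad r=\sqrt{L/N}.$$

### 3.1 Description of the policy space and the models

A model is a set $\mathcal M$ of states with a target $\mu:\mathcal M\to\mathbb R$. The typical target is the mean $\operatorname{tr}\tau H$ of an observable $H$. For each $N$ and $\delta$, a policy specifies a measurement on $\mathcal H^{\otimes N}$ whose outcome is an interval $[\widehat\mu_L,\widehat\mu_R]$. It is *valid* if, for all $N$, $\delta$ and $\tau\in\mathcal M$,

$$\mathbb P_\tau\big(\mu(\tau)\in[\widehat\mu_L,\widehat\mu_R]\big)\ge1-\delta .$$

Here $\mathbb P_\tau$ refers to measuring $\tau^{\otimes N}$.

**Definition 1 (Regular model).** A model $\{\rho_\theta:\theta\in\Theta\}$, with $\Theta\subseteq\mathbb R^q$ open, is *regular* if:

- $\theta\mapsto\rho_\theta$ is real-analytic in trace norm and is a homeomorphism onto its image;
- the rank of $\rho_\theta$ is finite and constant, and the derivatives $\partial_j\rho_\theta$ are linearly independent;
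- $\mu$ is a $C^2$ function of $\theta$ with nonvanishing gradient.

### 3.2 The variance profile

Fix $\theta$, and write $\rho=\rho_\theta$, $\mu=\mu(\rho)$, $\rho_j=\partial_j\rho_\theta$ and $c=\nabla\mu$. A bounded operator $Y$, not necessarily Hermitian, is an *influence operator* if $\operatorname{tr}\rho_jY=c_j$ for all $j$. For $s\in(0,1)$ define

$$v(s)=\min_Y\big\{s\operatorname{tr}\rho YY^*+(1-s)\operatorname{tr}\rho Y^*Y\big\}, \tag{2}$$

where $Y$ ranges over influence operators. In an eigenbasis of $\rho$, with eigenvalues $\lambda_l$, Lemma 3 gives

$$v(s)=c^\top J(s)^{-1}c,\qquad J(s)_{jj'}=\sum_{\lambda_l+\lambda_m>0}\frac{\overline{(\rho_j)_{lm}}\,(\rho_{j'})_{lm}}{s\lambda_l+(1-s)\lambda_m}. \tag{3}$$

The quantum Cramér–Rao variance is $\sigma^2=v(1/2)$.

## 4 MAIN RESULTS ON THE MINIMUM LIMITING WIDTH

The optimal width depends on the whole profile $v$. Put $\hat f(\omega)=\int f(x)e^{i\omega x}dx$ and $f_0(x)=\operatorname{sech}(\pi x/2)$. Whenever $s$ and $\omega$ appear together, they are linked by $s=1/(1+e^{2\omega})$. Define $\sigma_*$ by

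$$\frac1{\sigma_*^2}=\min\big\{Q(f):\ f\in L^2(\mathbb R)\text{ real},\ f\ge f_0\big\},\qquad Q(f)=\frac18\int\frac{|\hat f(\omega)|^2}{v(s)}\,d\omega. \tag{4}$$

**Theorem 1.** *Fix a state $\rho$ in a regular model, and let $0<a<\sqrt2\,\sigma_*$. There are $k_0,\kappa>0$ such that, whenever $N\ge k_0L$, every valid policy satisfies*

$$\mathbb P_\rho(\widehat\mu_L>\mu-ar)\le\delta^\kappa,\qquad\mathbb P_\rho(\widehat\mu_R<\mu+ar)\le\delta^\kappa .$$

The classical proof compares $\rho$ with a single alternative. Ours uses a curve of alternatives, continues it analytically, and passes through $\rho$ at a complex point. Subharmonicity then carries the coverage requirement from the curve to $\rho$. The function $f/f_0$ records how far the mean is displaced along the curve, and $Q(f)$ is the cost of the continuation.

**Proposition 1.** *In a regular model the following hold.*

a) *$\frac2\pi\sigma\le\sigma_*\le\sigma$.*

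b) *Suppose the states are pure, and either $q=1$ or the state vectors are real in a fixed basis. Then $\sigma_*=\frac2\pi\sigma$.*

c) *Let $Y$ be a Hermitian minimizer in (2) at $s=1/2$. Then $\sigma_*=\sigma$ if and only if $i[\rho,Y]$ lies in the real span of the $\rho_j$. For $q=1$, this means $[\rho,\rho_1]=0$.*

d) *Let $q=1$, let $\mathcal H$ be finite-dimensional and let $\rho$ be invertible. Put $\sigma_{\rm KL}^{-2}=\int_0^1ds/v(s)$. Then $\sigma_*\ge\sigma_{\rm KL}$, with equality if and only if*

$$\sum_{l,m}\frac{|(\rho_1)_{lm}|^2}{\sqrt{\lambda_l\lambda_m}}\cos\Big(x\log\frac{\lambda_l}{\lambda_m}\Big)\ge0\quad\text{for all }x\in\mathbb R .$$

In part (d), $\sigma_{\rm KL}^{-2}$ is the Kubo–Mori information for $\mu$, that is, the second derivative of the quantum relative entropy. So (d) says exactly when the KL recipe still predicts the right width. For the rotation angle of a mixed qubit the sum is a single cosine, and $\sigma_{\rm KL}<\sigma_*<\sigma$.

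**Remark 1.** The factor $2/\pi$ requires a data-dependent width. An interval of fixed half-width $\Delta$ distinguishes two states whose means differ by just over $2\Delta$. For pure states, Helstrom's two-point bound gives $\delta\ge\frac14|\langle\psi,\psi'\rangle|^{2N}$. In the complete learning regime this forces $\Delta\ge(1-o(1))\sigma r$. That is $1/\sqrt2$ of the Cramér–Rao half-width, and $1/\sqrt2>2/\pi$.

## 5 ASYMPTOTIC OPTIMALITY OF CERTIFIED INTERVALS: DESCRIPTION OF METHOD $\pi_{\rm Q}$

Fix effects $E_1,E_2,\dots$ that include a norm-dense set of finite-rank effects. If $\mu(\tau)=\operatorname{tr}\tau H$ with $H$ bounded, take $E_1$ to be an affine rescaling of $H$. The *pilot measurement* picks $j$ with probability $2^{-j}$ and measures $\{E_j,1-E_j\}$. Let $P_\tau\in\ell^2$ be the joint law of $j$ and the outcome in the state $\tau$.

**Step 1.** Put $b=2+\min(L,N/L)^{1/8}$. Apply the pilot measurement to $n_0=\lceil N/b\rceil$ copies, and let $\widehat P$ be the empirical law. Define

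$$\mathcal C_x=\Big\{\tau\in\mathcal M:\ \|P_\tau-\widehat P\|_{\ell^2}\le\frac{1+\sqrt x}{\sqrt{n_0}}\Big\},\qquad\mathcal C=\mathcal C_{\log(2/\delta)},\qquad\mathcal A=\mathcal C_{\log(1+L)} .$$

Let $I_0$ be the closed convex hull of $\mu(\mathcal C)$, or $\{0\}$ if $\mathcal C$ is empty.

**Step 2.** Say that an effect $T$ on the remaining copies *certifies* a closed interval $I$ if both of the following hold:

- $T$ has probability at most $\delta/2$ under every $\tau\in\mathcal C$ with $\mu(\tau)\notin I$;
- $T$ has probability at least $1-1/(1+L)$ under every $\tau\in\mathcal A$.

For example, $T=1$ certifies $I_0$. Choose a certified pair $(I,T)$ for which the length of $I$ is within $1/N$ of the infimum.

**Step 3.** Measure $\{T,1-T\}$. Report $I$ if $T$ occurs, and $I_0$ otherwise.

The pilot has countably many outcomes, so no measurability issue arises.

**Theorem 2.** *The policy $\pi_{\rm Q}$ has the following properties.*

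a) *It is valid in every model.*

b) *At every state $\rho$ of a regular model, as $\delta\to0$ with $N/L\to\infty$,*

$$\frac{\mu-\widehat\mu_L}{r}\overset{p}{\to}\sqrt2\,\sigma_*,\qquad\frac{\widehat\mu_R-\mu}{r}\overset{p}{\to}\sqrt2\,\sigma_* .$$

c) *If moreover $\mu$ is the mean of a bounded observable, then $\mathbb E_\rho[\widehat\mu_R-\widehat\mu_L]/r\to\sqrt8\,\sigma_*$.*

Part (c) shows that the gain survives when failed certifications are counted in the average width.

## 6 COHERENT SAMPLES AND GENERALIZATION TO NON-PARAMETRIC FAMILIES

Let $\xi$ be a $\sigma$-finite Borel measure on $\mathbb R$. A *coherent sample* from a law $\nu\ll\xi$ is the pure state with vector $\sqrt{d\nu/d\xi}\in L^2(\xi)$, as in Bshouty and Jackson (1999). Measuring its position gives an ordinary draw from $\nu$.

**Theorem 3.** *Let $\mathcal M$ consist of the coherent samples from one of these families:*

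a) *a canonical single-parameter exponential family with an open parameter interval;*

b) *all laws $\nu\ll\xi$, where $\xi$ is carried by $[0,1]$.*

*Let the target be the mean of $\nu$. At every $\nu$ with variance $\sigma^2>0$, the conclusions of Theorem 1 and Theorem 2(b) hold with $\sigma_*=\frac2\pi\sigma$. Thus, as $\delta\to0$ with $N/L\to\infty$, the optimal width is asymptotic to*

$$\frac2\pi\,\sigma\sqrt{8\log(1/\delta)/N}.$$

*In case (b), this is also the optimal expected width.*

The gain uses the knowledge that the amplitudes are real. With no knowledge about the state, the classical policy is optimal. Let $KL_{\inf}(\nu,m)$ be the infimum of $KL(\nu,\nu')$ over laws $\nu'$ on $[0,1]$ whose mean is at most $m$, if $m$ is below the mean of $\nu$, and at least $m$ otherwise.

**Theorem 4.** *Let $\mathcal M$ be the set of all states on a finite-dimensional space. Let $\mu(\tau)=\operatorname{tr}\tau H$, where $H$ has extreme eigenvalues $0$ and $1$. Let $\nu$ be the law of $H$ in the state $\rho$. Suppose that $\delta\to0$, that $N/L\to k\in(0,\infty)$, and that $KL_{\inf}(\nu,m)<1/k$. Then every valid policy has $\mathbb P_\rho(\widehat\mu_L>m)\to0$ if $m<\mu(\rho)$, and $\mathbb P_\rho(\widehat\mu_R<m)\to0$ if $m>\mu(\rho)$.*

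Measuring $H$ on each copy and applying the $KL_{\inf}$ policy of Deep et al. (2025) attains these limits.

## 7 CONCLUSION AND FUTURE DIRECTIONS

In regular quantum models, the shortest valid CI in the complete learning regime is governed by the obstacle problem (4). It can be shorter than the Cramér–Rao interval by the factor $2/\pi$, and by no more.

Our results are first-order asymptotics, and we do not quantify the gain at a fixed level such as 95%. For finite $N/\log(1/\delta)$ we have found the exact limit only in the unrestricted model. We also leave open whether the optimal measurements have efficient circuits, and how much of the gain is available to single-copy measurements.

# Supplementary Material

## A Preliminaries

**The strip.** Let $\mathbb S=\{0\le\operatorname{Im}z\le1\}$. For $p\in(0,1/4]$ put $z_p=i(1-p)$. The harmonic measure $h_p$ of $\partial\mathbb S$ at $z_p$ has densities

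$$\frac{\sin\pi p}{2(\cosh\pi x+\cos\pi p)}\ \text{ on }\mathbb R,\qquad\frac{\sin\pi p}{2(\cosh\pi x-\cos\pi p)}\ \text{ on }\mathbb R+i,$$

with masses $p$ and $1-p$. As $p\to0$, the measure $h_p/p$ on $\mathbb R$ converges in total variation to the probability measure $\beta(dx)=\frac\pi4f_0(x)^2dx$.

A bounded holomorphic function $\varphi$ with boundary values satisfies Poisson's formula and Hirschman's (1952) inequality:

$$\varphi(z_p)=\int\varphi\,dh_p,\qquad\log\|\varphi(z_p)\|\le\int\log\|\varphi\|\,dh_p. \tag{5}$$

The vector-valued statements follow from the scalar ones by applying linear functionals.

**Lemma 1.** *Let $\mathsf A$ be a bounded holomorphic function near $\mathbb S$, with Hilbert–Schmidt values and $\mathsf A(z_p)\mathsf A(z_p)^*=\rho$. Let $T$ be an effect with $\operatorname{tr}T(\mathsf A\mathsf A^*)^{\otimes N}\le\delta$ on a measurable set $\Omega\subseteq\mathbb R$. Then*

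$$\log\operatorname{tr}T\rho^{\otimes N}\le-L\,h_p(\Omega)+N\int_{\partial\mathbb S\setminus\Omega}\log\|\mathsf A\|_2^2\,dh_p .$$

*Proof.* Apply (5) to $\varphi=T^{1/2}\mathsf A^{\otimes N}$ in the Hilbert–Schmidt norm. ∎

Let $\mathcal E$ be the real linear span of the Gaussians $e^{-\alpha(x-x_0)^2}$, with $\alpha>0$ and $x_0\in\mathbb R$. Its members are entire and have Gaussian decay on horizontal strips. Their Fourier transforms also have Gaussian decay. Let $\mathcal E_+$ consist of the members that are nonnegative on $\mathbb R$.

**Lemma 2.**

a) *If $w$ is even and $0<w(\omega)\le Ce^{2|\omega|}$, then $\mathcal E$ is dense among real functions for the norm $(\int w|\hat f|^2)^{1/2}$.*

b) *If $v$ is positive and bounded and $v(s)=v(1-s)$, then*

$$\sup_{g\in\mathcal E_+}\Big\{\pi\int gf_0\,dx-\frac12\int v(s)|\hat g|^2d\omega\Big\}\ge\inf_{f\ge f_0}Q(f).$$

*Proof.* a) Suppose $f$ is orthogonal to all translates of $e^{-x^2/4}$. Then the integrable function $w\hat fe^{-\omega^2}$ has zero Fourier transform, so $f=0$.

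b) Let the supremum be $M<\infty$. Put $\|g\|_v^2=\int v|\hat g|^2$ and $C=\sqrt{2M}/\pi$. Optimizing over multiples of $g$ gives $\int gf_0\le C\|g\|_v$ on $\mathcal E_+$. Hence

$$e\mapsto\inf_{g\in\mathcal E_+}\Big\{C\|e+g\|_v-\int gf_0\Big\}$$

is a finite sublinear functional on $\mathcal E$. By Hahn–Banach it dominates a linear functional $\ell$. This $\ell$ satisfies $|\ell|\le C\|\cdot\|_v$, and $\ell(g)\ge\int gf_0$ on $\mathcal E_+$.

By the Riesz theorem, $\ell(g)=\frac1{2\pi}\int\hat g\,\overline{\hat f}=\int gf$ for a real $f$ with $\int|\hat f|^2/v\le(2\pi C)^2=8M$. Since $v$ is bounded, $f\in L^2$. Testing against narrow Gaussians gives $f\ge f_0$ almost everywhere. Finally, $Q(f)\le M$. ∎

**Influence operators.** Fix $\rho=\rho_\theta$ in a regular model. Let $V$ be an isometry from $\mathbb C^{\operatorname{rank}\rho}$ onto the support of $\rho$. For $\theta'$ near $\theta$ put

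$$A_{\theta'}=\rho_{\theta'}V(V^*\rho_{\theta'}V)^{-1/2}.$$

This operator is injective and extends holomorphically in $\theta'$. Because the rank is constant, $A_{\theta'}A_{\theta'}^*=\rho_{\theta'}$ for real $\theta'$.

Write $A=A_\theta$ and $A_j=\partial_jA_\theta$, so that $\rho_j=A_jA^*+AA_j^*$. Thus $\rho$ and all the $\rho_j$ live on a finite-dimensional subspace $\mathcal H_0$. Also $(\rho_j)_{lm}=0$ when $\lambda_l=\lambda_m=0$.

Put $R_sY=s\rho Y+(1-s)Y\rho$. The objective in (2) is $\operatorname{tr}Y^*R_sY$. Define $y(s)=J(s)^{-1}c$, and define an operator $Y_s$ on $\mathcal H_0$ by

$$(Y_s)_{lm}=\frac{\sum_jy_j(s)(\rho_j)_{lm}}{s\lambda_l+(1-s)\lambda_m},\qquad\text{with }0/0=0 .$$

**Lemma 3.** *The operator $Y_s$ attains the minimum in (2), and (3) holds. Moreover,*

$$R_sY_s=\sum_jy_j(s)\rho_j,\qquad\operatorname{tr}\rho Y_s=0,\qquad Y_s^*=Y_{1-s},\qquad\|Y_s\|+|y(s)|\le Ce^{|\omega|},$$

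$$\sigma^2\operatorname{sech}^2\omega=4s(1-s)\sigma^2\le v(s)=v(1-s)\le\sigma^2. \tag{6}$$

*An influence operator $Y$ is a minimizer at $s$ if and only if $R_sY$ lies in the complex span of the $\rho_j$.*

*Proof.* The matrix $J(s)$ is positive definite, and $J(1-s)=\overline{J(s)}$. The definitions then give the formula for $R_sY_s$, the identity $\operatorname{tr}\rho_jY_s=c_j$, and the symmetries $y(1-s)=\overline{y(s)}$ and $Y_s^*=Y_{1-s}$. Also $\operatorname{tr}\rho Y_s=\operatorname{tr}R_sY_s=0$, since $\operatorname{tr}\rho_j=0$.

Suppose $Y$ is an influence operator and $R_sY$ lies in the span of the $\rho_j$. For any other influence operator $Y'$ we have $\operatorname{tr}(Y'-Y)^*R_sY=0$. By Pythagoras, $Y$ is a minimizer, and every other minimizer has $R_sY'=R_sY$. Applied to $Y_s$, this proves (3), the symmetry of $v$ and the last assertion.

The Hermitian operator $Y_{1/2}$ has objective value $\sigma^2$ for every $s$, so $v\le\sigma^2$. This bounds the entries of $Y_s$ by $C\min(s,1-s)^{-1/2}$. The bound on $y(s)$ follows from the formula for $R_sY_s$.

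Finally, $(Y_s+Y_s^*)/2$ is an influence operator. By the triangle and Cauchy–Schwarz inequalities,

$$\sigma\le\tfrac12\big(\|Y_s^*A\|_2+\|Y_sA\|_2\big)\le\tfrac12\Big(\frac1s+\frac1{1-s}\Big)^{1/2}v(s)^{1/2}.$$

This is the lower bound in (6). ∎

## B Proofs of results in Section 4

**Proof of Proposition 1.**

a) By (6) and Plancherel, every feasible $f$ satisfies

$$Q(f)\ge\frac\pi{4\sigma^2}\int f^2\ge\frac\pi{4\sigma^2}\int f_0^2=\frac1{\sigma^2}. \tag{7}$$

Next take $f_1(x)=(\pi x/2)/\sinh(\pi x/2)$. It is feasible because $t\ge\tanh t$ for $t\ge0$, and $\hat f_1=\pi\operatorname{sech}^2\omega$. By (6), $Q(f_1)\le\pi^2/(4\sigma^2)$. The feasible set is therefore a nonempty closed convex subset of the Hilbert space with norm $Q^{1/2}$. So the minimum in (4) is attained.

b) Write $\rho=|\psi\rangle\langle\psi|$ and $\rho_j=|\psi_j\rangle\langle\psi|+|\psi\rangle\langle\psi_j|$, with $\psi_j\perp\psi$. In both cases the Gram matrix of the $\psi_j$ is real. Then $J(s)$ is that matrix divided by $s(1-s)$, so $v=\sigma^2\operatorname{sech}^2\omega$.

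If $f$ is feasible and $Q(f)<\infty$, then $\hat f$ is integrable and $f$ is continuous. Therefore

$$1\le f(0)\le\frac1{2\pi}\Big(\int|\hat f|^2\cosh^2\omega\Big)^{1/2}\Big(\int\operatorname{sech}^2\omega\Big)^{1/2}=\frac{2\sigma}\pi\,Q(f)^{1/2}.$$

Together with (a), this gives $\sigma_*=\frac2\pi\sigma$.

c) Equality in (7) forces $f=f_0$, whose transform $2\operatorname{sech}\omega$ never vanishes. So $\sigma_*=\sigma$ if and only if $v\equiv\sigma^2$. This holds if and only if $Y$ is a minimizer at every $s$. Since $R_sY=R_{1/2}Y+(s-\frac12)[\rho,Y]$, Lemma 3 gives the criterion.

For $q=1$, suppose $i[\rho,Y]=t\rho_1$. Taking the trace against $Y$ gives $0=tc$, so $t=0$. By the formula for $Y_{1/2}$, $[\rho,Y]=0$ is equivalent to $[\rho,\rho_1]=0$.

d) Since $|ds|=\frac12\operatorname{sech}^2\omega\,d\omega$, we have $Q(f_0)=\sigma_{\rm KL}^{-2}$. Here $1/v$ is bounded. By convexity, $f_0$ is optimal if and only if the inverse Fourier transform of $\hat f_0/v$ is nonnegative. With $a_{lm}=\frac12\log(\lambda_l/\lambda_m)$,

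$$s\lambda_l+(1-s)\lambda_m=\sqrt{\lambda_l\lambda_m}\,\frac{\cosh(\omega-a_{lm})}{\cosh\omega}.$$

Hence that inverse transform is $c^{-2}f_0(x)\sum_{l,m}|(\rho_1)_{lm}|^2(\lambda_l\lambda_m)^{-1/2}\cos(a_{lm}x)$. ∎

**Proof of Theorem 1.** We treat $\widehat\mu_L$. The other endpoint follows by replacing $\mu$ with $-\mu$. For an operator-valued function $F$, put

$$\mathcal N(F)=\frac\pi4\int\big(\|F(x)\|_2^2+\|F(x+i)\|_2^2\big)dx=\frac18\int\frac{\|\hat F(\omega)\|_2^2}{s}\,d\omega .$$

*Step 1: the linearized curve.* For $f\in\mathcal E$, define $u$ and $F$ by

$$\hat u=\frac{\hat f}{v}\,y(1-s),\qquad\hat F=\frac{\hat f}{v}\,s\,Y_{1-s}A .$$

Both transforms have Gaussian decay. By Lemma 3, $u$ is $\mathbb R^q$-valued on $\mathbb R$, and $c^\top u=f$. The transform of $FA^*+AF^*$ is $(\hat f/v)R_{1-s}Y_{1-s}$. Hence $FA^*+AF^*=\sum_ju_j\rho_j$ on $\mathbb R$.

So $X=F-\sum_ju_jA_j$ satisfies $XA^*+AX^*=0$. Since $A$ is injective, $X=iAK$, where $K$ is a Hermitian matrix depending linearly on $X$. Thus

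$$F=\sum_ju_jA_j+iAK. \tag{8}$$

Averaging the integrand over $\pm\omega$ gives

$$\mathcal N(F)=\frac18\int\frac{|\hat f|^2}{v^2}\,s\operatorname{tr}\rho Y_sY_s^*\,d\omega=\frac1{16}\int\frac{|\hat f|^2}{v}\,d\omega=\frac{Q(f)}2 .$$

Fix a small $\epsilon>0$. Using Lemma 2(a), choose $f$ close to the minimizer of (4) in the norm $Q^{1/2}$, hence also in $L^2$. Then approximate the real coordinates of $u$ and $K$ by members of $\mathcal E$, using the weight $e^{2|\omega|}$, and redefine $F$ by (8). Convergence in $L^2$ implies convergence in $\beta$-measure. So we can arrange that

$$\mathcal N(F)<\frac1{2\sigma_*^2}+\epsilon,\qquad\beta(\Omega)>1-\epsilon,\qquad\text{where }\Omega=\{x:\ c^\top u(x)>(1-\epsilon)f_0(x)\}.$$

*Step 2: choice of $p$.* Let $\chi(z)=\cosh\frac{\pi z}{2(1-p)}$. It vanishes at $z_p$, and $\chi\ge1/f_0$ on $\mathbb R$. On the upper line,

$$|\chi(x+i)|^2=\tfrac12\Big(\cosh\frac{\pi x}{1-p}-\cos\frac{\pi p}{1-p}\Big).$$

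On both lines, the density of $|\chi|^2h_p/p$ is therefore at most $Ce^{C|x|}$, uniformly in $p$. It tends to $\pi/4$ for $x\ne0$ as $p\to0$. By dominated convergence we may fix $p$ so that

$$\int\|\chi F\|_2^2\,dh_p<p\Big(\frac1{2\sigma_*^2}+\epsilon\Big),\qquad h_p(\Omega)>p(1-\epsilon).$$

*Step 3: the exact curve.* Put $\Delta=ar/(1-2\epsilon)$, which is small when $N/L$ is large. The functions $\chi u$ and $\chi K$ are bounded near $\mathbb S$. So

$$\mathsf A(z)=A_{\theta-\Delta\chi(z)u(z)}\,\exp\big(-i\Delta\chi(z)K(z)\big)$$

is bounded and holomorphic. It satisfies $\mathsf A(z_p)=A$, and $\mathsf A-A=-\Delta\chi F+O(\Delta^2)$ uniformly on $\mathbb S$.

For real $x$ the exponential is unitary. Hence $\mathsf A(x)\mathsf A(x)^*$ is a state of the model, and $\|\mathsf A(x)\|_2=1$. For $x\in\Omega$ and small $\Delta$, its mean is at most

$$\mu-(1-\epsilon)\Delta+O(\Delta^2)\le\mu-ar .$$

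By validity, the effect $T$ of the event $\{\widehat\mu_L>\mu-ar\}$ has probability at most $\delta$ in these states.

Next, $\log\|\mathsf A\|_2^2\le2\operatorname{Re}\operatorname{tr}A^*(\mathsf A-A)+\|\mathsf A-A\|_2^2$. The first term integrates to zero by (5). Lemma 1 now gives

$$\log\operatorname{tr}T\rho^{\otimes N}\le-pL\Big[1-\epsilon-\frac{a^2}{(1-2\epsilon)^2}\Big(\frac1{2\sigma_*^2}+\epsilon\Big)\Big]+O(Lr).$$

Since $a^2<2\sigma_*^2$, the bracket is positive for small $\epsilon$. Taking $k_0$ large absorbs the last term. ∎

## C Proofs of results in Section 5

**Proof of Theorem 2(a).** We have $\mathbb E_\tau\|\widehat P-P_\tau\|_{\ell^2}\le n_0^{-1/2}$. Changing one outcome changes this norm by at most $\sqrt2/n_0$. McDiarmid's inequality gives $\mathbb P_\tau(\tau\notin\mathcal C_x)\le e^{-x}$.

So $\tau\notin\mathcal C$ has probability at most $\delta/2$. If $\tau\in\mathcal C$, an error requires that $\mu(\tau)\notin I$ and that $T$ occurs. This has conditional probability at most $\delta/2$. ∎

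**Proof of Theorem 2(b) and (c).** Fix $a>\sqrt2\sigma_*$ and put $\Delta=ar$. We show that for small $\delta$, on the event $\{\rho\in\mathcal A\}$, some effect certifies $[\mu-\Delta,\mu+\Delta]$. Only existence is needed, so this effect may depend on $\rho$. Choose $\kappa<1/(2\sigma_*^2)$ and $\epsilon>0$ with $(1-2\epsilon)\kappa a^2>1$.

*Step 1: what the pilot provides.* Let $\mathcal V$ be the real space of Hermitian operators $B$ on $\mathcal H_0$ with $\operatorname{tr}\rho B=0$. Then $Y_s\in\mathcal V+i\mathcal V$. On $\{\rho\in\mathcal A\}$ the following hold, with deterministic error bounds:

- **(U1)** $\sup_{\tau\in\mathcal C}\|\tau-\rho\|_1\to0$.
- **(U2)** $\sup_{\tau\in\mathcal C}|\operatorname{tr}\tau Y_s-(\mu(\tau)-\mu)|=o(r)$ for each $s$.
- **(U3)** $\sup_{\tau\in\mathcal A}|\operatorname{tr}\tau B|=o(r)$ for each $B\in\mathcal V$.

Indeed, $\|P_\tau-P_\rho\|_{\ell^2}$ is $O(\sqrt b\,r)=o(1)$ on $\mathcal C$ and is $o(r)$ on $\mathcal A$. If $P_\tau\to P_\rho$, then the compression of $\tau$ to the support of $\rho$ converges to $\rho$. Its trace tends to one, so $\|\tau-\rho\|_1\to0$. This is (U1).

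By Definition 1, the corresponding parameters converge to $\theta$. The map $\theta'\mapsto P_{\rho_{\theta'}}$ has injective derivative, so $|\theta'-\theta|\le C\|P_{\rho_{\theta'}}-P_\rho\|_{\ell^2}$ near $\theta$. Taylor's formula gives (U3), and gives (U2) with error $O(br^2)=o(r)$.

*Step 2: screening.* Let $\ell_\tau(B)=\Delta^{-1}\operatorname{tr}\tau B$. This is a real functional on $\mathcal V$, which we extend complex-linearly.

Divide $\lfloor\epsilon N\rfloor$ fresh copies evenly among the elements of a basis of $\mathcal V$, and measure those observables. The screen passes if every sample average is at most $\Delta$ in absolute value. Hoeffding's inequality gives two facts:

- under $\tau\in\mathcal A$, by (U3), the screen fails with probability $O(e^{-c'L})$ for some $c'>0$;
- for a large constant $M$, it passes with probability at most $\delta/2$ whenever $\|\ell_\tau\|>M$.

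There remain $n\ge(1-2\epsilon)N$ copies. With them we must exclude the two sets

$$\mathcal C^\pm=\{\tau\in\mathcal C:\ \|\ell_\tau\|\le M,\ \pm(\mu(\tau)-\mu)>\Delta\}.$$

Let $\Lambda$ be the set of $\ell\in\mathcal V^*$ with $\|\ell\|\le M$ for which $\ell(Y_s)$ is a real number $t\le-1$ not depending on $s$. This set is compact, and it is nonempty for large $M$. By (U2) and compactness, $\operatorname{dist}(\mp\ell_\tau,\Lambda)\to0$ uniformly over $\tau\in\mathcal C^\pm$.

*Step 3: an analytic family of generators.* By Lemma 2(b), choose $g\in\mathcal E_+$ with $\pi\int gf_0-\frac12\int v|\hat g|^2>2\kappa$. Define $Z$ by

$$\hat Z=\hat g\,\operatorname{sech}(\omega)\,Y_s .$$

Since $Y_s^*=Y_{1-s}$, the entire function $Z$ is $\mathcal V$-valued on $\mathbb R$. The function $Y(x)=Z(x-i)$ has transform $e^{-\omega}\hat Z=2s\hat gY_s$.

For $\ell\in\Lambda$, the function $\ell(Y(x))$ has transform $2st\hat g$. Its real part is therefore $tg(x)$, which is at most $-g(x)$. By Plancherel,

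$$\int\big(\operatorname{tr}\rho YY^*+\operatorname{Re}\operatorname{tr}\rho Y^2\big)dx=\frac1{2\pi}\int4s|\hat g|^2\big(s\operatorname{tr}\rho Y_sY_s^*+(1-s)\operatorname{tr}\rho Y_s^*Y_s\big)d\omega=\frac1\pi\int v|\hat g|^2d\omega .$$

Put $\Xi(z)=\cosh(\pi z/2)\,Z(z-i)$ and, for real $x$,

$$\Phi(x)=2\max_{\ell\in\Lambda}\operatorname{Re}\ell(\Xi(x))+\operatorname{tr}\rho\,\Xi(x)\Xi(x)^*+\operatorname{Re}\operatorname{tr}\rho\,\Xi(x)^2 .$$

The two computations above give

$$\int\Phi\,d\beta\le-\frac\pi2\int gf_0+\frac14\int v|\hat g|^2<-\kappa .$$

The left side is continuous in $Y\in L^2$. By Lemma 2(a), we may therefore replace the coordinates of $Z$ by members of $\mathcal E$ and retain $\int\Phi\,d\beta<-\kappa-2\eta$ for some $\eta>0$.

Now $\Xi$ is bounded on $\mathbb S$ and $\Xi(i)=0$. On the upper line, $\Xi(x+i)=i\sinh(\pi x/2)Z(x)$ is anti-Hermitian.

*Step 4: one-sided tests.* Write $\Xi(z_p)=B+iB'$ with $B,B'\in\mathcal V$. Both have norm $O(p)$. Define

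$$G_0(z)=e^{\Delta(\Xi(z)-iB')}e^{-\Delta B}.$$

Then $G_0(z_p)=1$. On the upper line, $G_0$ is a unitary times $e^{-\Delta B}$. Expand to second order in $\Delta$ and use (U1). Uniformly in real $x$ and $\tau\in\mathcal C^-$,

$$\operatorname{tr}\tau G_0G_0^*=1+\Delta^2\big(2\operatorname{Re}\ell_\tau(\Xi)+\operatorname{tr}\rho\,\Xi\Xi^*+\operatorname{Re}\operatorname{tr}\rho\,\Xi^2+O(p)+o(1)\big)\le e^{\Delta^2(\Phi(x)+\eta)}. \tag{9}$$

The inequality holds once $p$ is small and then $\delta$ is small.

Define $\gamma$ by $4\gamma(1-p)=-\int_{\mathbb R}(\Phi+\kappa+2\eta)\,dh_p$. For small $p$ we have $0<\gamma\le\eta/2$. Fix such a $p$, small enough for (9).

Consider the bounded harmonic function with boundary values $\Phi+\kappa+2\eta$ on $\mathbb R$ and $4\gamma$ on $\mathbb R+i$. It vanishes at $z_p$. So it is the real part of a holomorphic function $\Psi$ with $\Psi(z_p)=0$. Put

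$$G=e^{-\Delta^2\Psi/2}G_0,\qquad D=n\Delta^2,\qquad X=\int_{\mathbb R}G(x)^{\otimes n}\,dh_p(x),\qquad S=\Delta\sum_{j=1}^nB^{(j)},$$

where $B^{(j)}$ acts on the $j$th copy. By (9) and the triangle inequality in Hilbert–Schmidt norm,

$$\operatorname{tr}\tau^{\otimes n}XX^*\le e^{-(\kappa+\eta)D}\qquad(\tau\in\mathcal C^-).$$

The function $G$ is bounded and $G(z_p)=1$. By (5), $1-X$ is the integral of $G^{\otimes n}$ over the upper line. Hence

$$1-X=e^{-2\gamma D}\,We^{-S}\qquad\text{with }\|W\|\le1 .$$

Let $\Pi_-$ be the spectral projection $\mathbf 1\{XX^*\le e^{-2\gamma D}\}$. Then $1-\Pi_-\le e^{2\gamma D}XX^*$ and $\|\Pi_-X\|\le e^{-\gamma D}$. Writing $\Pi_-=\Pi_-X+\Pi_-(1-X)$, we obtain

$$\operatorname{tr}\tau^{\otimes n}(1-\Pi_-)\le e^{-\kappa D}\ \ (\tau\in\mathcal C^-),\qquad\|\Pi_-\mathbf 1\{S\ge-\gamma D\}\|\le2e^{-\gamma D}. \tag{10}$$

Replacing $\Delta$ by $-\Delta$ in $G_0$ gives a projection $\Pi_+$ with

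$$\operatorname{tr}\tau^{\otimes n}(1-\Pi_+)\le e^{-\kappa D}\ \ (\tau\in\mathcal C^+),\qquad\|\Pi_+\mathbf 1\{S\le\gamma D\}\|\le2e^{-\gamma D}. \tag{11}$$

*Step 5: both sides on the same copies.* The projections $\Pi_\pm$ need not commute. However, (10) and (11) involve the same observable $S$, so for small $\delta$,

$$\|\Pi_-\Pi_+\|\le\|\Pi_-\mathbf 1\{S\ge0\}\|+\|\mathbf 1\{S<0\}\Pi_+\|\le4e^{-\gamma D}\le\tfrac12 .$$

Let $T'$ be the projection onto $\ker\Pi_-\cap\ker\Pi_+$. Then $T'\le1-\Pi_\pm$. So $T'$ has probability at most $e^{-\kappa D}\le\delta/2$ on $\mathcal C^-\cup\mathcal C^+$.

Consider the sum map $U:\operatorname{ran}\Pi_-\oplus\operatorname{ran}\Pi_+\to\mathcal H^{\otimes n}$. It satisfies $U^*U\ge\frac12$ and $UU^*=\Pi_-+\Pi_+$. Thus the nonzero spectrum of $\Pi_-+\Pi_+$ lies in $[\frac12,2]$, and

$$1-T'\le2(\Pi_-+\Pi_+).$$

For $\tau\in\mathcal A$, (10) and (11) give

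$$\operatorname{tr}\tau^{\otimes n}\Pi_\pm\le8e^{-2\gamma D}+2\,\mathbb P_\tau(|S|>\gamma D).$$

Here $S$ is a sum of $n$ i.i.d. terms bounded by $\Delta\|B\|$. By (U3), its mean is $o(D)$. Hoeffding's inequality bounds the right side by $O(e^{-c'L})$ for some $c'>0$.

The effect "the screen passes and $T'$ occurs" therefore certifies $[\mu-\Delta,\mu+\Delta]$ for all small $\delta$.

*Step 6: conclusion.* With probability at least $1-2/(1+L)$, we have $\rho\in\mathcal A$ and the policy's own effect $T$ occurs. The reported width is then at most $2ar+1/N$. Since $a>\sqrt2\sigma_*$ was arbitrary, combining this with Theorem 1 gives (b).

In the setting of (c), $\mu(\tau)$ is an affine function of one coordinate of $P_\tau$. So $I_0$, and hence the reported interval, always has width $O(\sqrt b\,r)$. The exceptional event contributes $O(\sqrt b\,r/L)=o(r)$ to the expected width. Together with (b), this proves (c). ∎

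## D Proofs of results in Section 6

**Proof of Theorem 3.**

a) Let $\Gamma$ be the log-partition function and $\psi_\theta=e^{(\theta x-\Gamma(\theta))/2}$. This vector is analytic in $\theta$ as an element of $L^2(\xi)$. The overlap

$$\langle\psi_\theta,\psi_{\theta'}\rangle=\exp\Big(\Gamma\big(\tfrac{\theta+\theta'}2\big)-\tfrac12\Gamma(\theta)-\tfrac12\Gamma(\theta')\Big)$$

decreases strictly as $\theta'$ moves away from $\theta$. Also $\|\partial_\theta\psi_\theta\|^2=\Gamma''/4>0$ and $c=\Gamma''>0$. So the model is regular, and $v(1/2)=\Gamma''$ is the variance of $\nu$. Now apply Proposition 1(b) and Theorems 1 and 2.

b) A valid policy is also valid on the exponential tilts of $\nu$. So the lower bound follows from (a).

For the upper bound, let $H$ be multiplication by $x$, and let $\rho=|\psi\rangle\langle\psi|$ with $\psi=\sqrt{d\nu/d\xi}$. Put

$$\mathcal V=\operatorname{span}_{\mathbb R}\{H-\mu,\ i[H,\rho]\},\qquad Y_s=H-\mu+(2s-1)[H,\rho].$$

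Then $Y_s$ is bounded uniformly in $s$, and $Y_s^*=Y_{1-s}$. Moreover, $Y_s\psi=2s(H-\mu)\psi$ and $Y_s^*\psi=2(1-s)(H-\mu)\psi$. So the objective in (2), evaluated at $Y_s$, equals $v(s)=4s(1-s)\sigma^2$. For this profile, the proof of Proposition 1(a) and (b) gives $\sigma_*=\frac2\pi\sigma$.

Every $\tau\in\mathcal M$ has a real state vector, so $\operatorname{tr}\tau[H,\rho]=0$. Hence (U2) holds with no error. Condition (U3) holds because $E_1$ is a rescaling of $H$. Condition (U1) holds as before.

The set $\Lambda$ is nonempty for large $M$: it contains the functional that takes the values $-1$ and $0$ on the two generators of $\mathcal V$. Steps 2–6 of the proof of Theorem 2 use nothing else about the model, so they apply unchanged. ∎

**Proof of Theorem 4.** By symmetry, take $m<\mu(\rho)$. Choose a law $\nu'$ on $[0,1]$ with mean at most $m$ and $KL(\nu,\nu')<1/k$. Let $R$ be the function of $H$ that equals $\nu'(\{x\})/\nu(\{x\})>0$ on the finite support of $\nu$, and $1$ elsewhere. Put

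$$\mathsf A(z)=R^{(1-z/z_p)/2}\rho^{1/2}.$$

For real $x$, the positive operator $\mathsf A(x)\mathsf A(x)^*$ gives $H$ the distribution $\nu'$ restricted to the support of $\nu$. Add the missing trace on an eigenvector of $H$ with eigenvalue $0$. This produces a state that dominates $\mathsf A(x)\mathsf A(x)^*$ and has mean at most $m$.

So Lemma 1 applies with $\Omega=\mathbb R$ to the effect of the event $\{\widehat\mu_L>m\}$. On the upper line, $\|\mathsf A\|_2^2=\operatorname{tr}\rho R^{-p/(1-p)}$. Therefore

$$\log\mathbb P_\rho(\widehat\mu_L>m)\le-pL+N(1-p)\log\operatorname{tr}\rho R^{-p/(1-p)}=-p\Big(L-N\big(KL(\nu,\nu')+O(p)\big)\Big).$$

For a small fixed $p$, the right side tends to $-\infty$. ∎
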